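\documentclass[a4paper,11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amssymb, amsthm, amsmath}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}[theorem]{Lemma}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\p}{\mathbb{P}}
\DeclareMathOperator{\Var}{Var}
\newcommand{\F}{\mathcal{F}}

\title{A universal right tail bound for percolation balls and contact processes on graphs of bounded degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the number $X_t$ of vertices occupied at time $t$ by a growth model on a graph of bounded degree. The model is either the contact process or first passage percolation with independent lengths at least $1$, which includes the intrinsic balls of Bernoulli percolation. Although there is no branching property, $W_t=X_t/\E X_t$ satisfies an explicit right tail bound of the kind found by Fernley and Jacob for Galton-Watson processes. For instance, for i.i.d.\ lengths in $[1,b]$ with $b$ an integer, on any infinite transitive graph,
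\[
\p(W_t\ge x)\le \exp\left\{-\frac{x-2}{2b}\right\},\quad \forall t\ge0,\ \forall x\ge 0.
\]
We deduce a quantitative theorem of Kesten-Stigum type: uniformly in $t$, the variable $W_t$ has an exponentially small right tail and, on survival, a polynomially small left tail. This holds for such lengths, and for exponential lengths, on every infinite transitive graph; for bond percolation in the whole supercritical phase of every nonamenable transitive graph; and for every surviving contact process on a unimodular nonamenable transitive graph. For percolation with $p_c<p<1$ on nonelementary hyperbolic groups we also determine the exact exponent of the right tail. It is given by the same formula as for Galton-Watson processes with bounded offspring.
\end{abstract}

\section{Introduction}

Consider an infinite connected graph $G=(V,E)$ with degrees bounded by $d$, and a population which spreads from a vertex $o$ by one of the following two rules.
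\begin{itemize}
\item \emph{First passage percolation.} The edges have independent lengths $\tau_e\in[1,+\infty]$. We write $T$ for the induced metric, $B(v,t)=\{w:T(v,w)\le t\}$ and $X_t=|B(o,t)|$. If $\tau_e=1$ with probability $p$ (the edge is open) and $\tau_e=+\infty$ otherwise, this is Bernoulli bond percolation, and $B(o,n)$ is the intrinsic ball in the cluster of $o$.
\item \emph{The contact process.} An infected vertex infects each neighbour at rate $1$ and recovers at rate $\delta\ge0$. We write $\xi^A_t$ for the infected set started from $A$, and $X_t=|\xi_t^{\{o\}}|$. The case $\delta=0$ is Richardson's model, that is, first passage percolation with exponential lengths.
\end{itemize}
We put $W_t=X_t/\E X_t$. Let $g(t)$ be the supremum of $\E X_t$ over the choices of $o$, with $g(t)=0$ for $t<0$. On a (vertex-)transitive graph, with i.i.d.\ lengths in the first model, $g(t)=\E X_t$.

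On a rooted regular tree, a percolation cluster is a Galton-Watson tree with bounded offspring. For such trees, with mean offspring $m>1$ and maximal offspring $d>m$, the normalised population is well understood. By the Kesten-Stigum theorem~\cite{KS}, its limit has mean one and is positive on survival. Harris~\cite{H48} and Biggins and Bingham~\cite{BB} showed that the right tail of the limit is $\exp\{-\Theta(x^{\gamma/(\gamma-1)})\}$, where $m^\gamma=d$. Motivated by the contact process on random trees~\cite{FJ2}, Fernley and Jacob~\cite{FJ} obtained the nonasymptotic tail bound
\begin{equation}\label{eq:FJ}
c_1\exp\left\{-c_2\frac{m-1}{m}\frac xd\right\},
\end{equation}
with absolute constants, for all generations and all such offspring laws.

These results rest on the branching property, and much less is known when individuals compete for space. For supercritical percolation on a transitive graph, put $m=\lim g(n)^{1/n}$. Hutchcroft~\cite{Hu} proved that $X_n^{1/n}\to m$ and $\liminf X_n/m^n>0$ almost surely on infinite clusters. He also proved that $g(n)\asymp m^n$ below the $L^2$ boundedness threshold $p_{2\to2}$, which is at most the uniqueness threshold. This purely exponential growth is not expected to persist for all $p>p_c$, and without it his lower bound reads only $X_n\ge e^{-o(n)}\E X_n$. For the contact process on nonamenable groups, Swart~\cite{Sw} proved that survival forces $\E X_t$ to grow exponentially. On regular trees, Lalley and Su~\cite{LS} proved concentration of $X_t$ at the level of exponential rates. For first passage percolation, shape theorems describe the ball in $\mathbb Z^k$ and in nilpotent groups~\cite{BT}. On a graph of faster growth, however, an error $o(t)$ in the radius may change the volume by an unbounded factor.

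In this paper we show that a bound like \eqref{eq:FJ} needs neither branching nor any knowledge of the geometry. We then use it to compare $X_t$ with $\E X_t$ itself, however irregularly the latter grows. The starting point is to read the factor $(m-1)/m$ in \eqref{eq:FJ} as the ratio between $m^n$ and $\sum_{k\le n}m^k$, an expression which makes sense for any growth model.

\begin{theorem}\label{thm:universal}
For all $t\ge0$ and $x\ge0$,
\begin{equation}\label{eq:universal}
\p(W_t\ge x)\le\exp\left\{-\frac{\E X_t}{2S(t)}\,(x-2)\right\},
\end{equation}
where we can take
\begin{itemize}
\item[(i)] $S(t)=\sum_{k\ge0}g(t-k)$, for independent lengths in $[1,+\infty]$;
\item[(ii)] $S(t)=b\,g(t)$, for i.i.d.\ lengths in $[1,b]$ with $b$ an integer, if $G$ is transitive;
\item[(iii)] $S(t)=1+(d+\delta)\int_0^tg(r)\,dr$, for the contact process;
\item[(iv)] $S(t)=d\,g(t)$, for Richardson's model, if $G$ is transitive.
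\end{itemize}
\end{theorem}

In cases (ii) and (iv) the function $g$ cancels in \eqref{eq:universal}. In case (ii) the bound does not even depend on the degree.

Recall that $G$ is \emph{nonamenable} if, for some $\iota>0$, every finite $K\subset V$ has at least $\iota|K|$ neighbours outside $K$. A transitive graph is \emph{unimodular} if it satisfies the mass transport principle, as all Cayley graphs do~\cite[Chapter 8]{LP}. We call $\Omega_\infty=\{X_t\to\infty\}$ the survival event. For percolation it means that the cluster of $o$ is infinite. For the contact process it coincides almost surely with non-extinction.

\begin{theorem}\label{thm:KS}
Let $G$ be transitive, and consider one of the following:
\begin{itemize}
\item[(a)] first passage percolation with i.i.d.\ lengths in $[1,b]$, $b<\infty$, or Richardson's model;
\item[(b)] Bernoulli bond percolation with $p_c<p<1$, with $G$ nonamenable;
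\item[(c)] a contact process with $\p(\Omega_\infty)>0$, with $G$ nonamenable and unimodular.
\end{itemize}
There are constants $c,C>0$ such that, for all $t\ge0$ and $x\ge1$,
\[
\p(W_t\ge x)\le Ce^{-cx}\qquad\text{and}\qquad \p(W_t\le 1/x,\ \Omega_\infty)\le Cx^{-c}.
\]
In case (a) the constants depend only on $d$ and $b$.
\end{theorem}

In particular, every limit in law $W$ of $W_t$ along a sequence $t\to\infty$ satisfies $\E W=1$ and $\p(W>0)=\p(\Omega_\infty)$, as in the Kesten-Stigum theorem. Also, by Borel-Cantelli, there is $C'$ such that almost surely on survival $n^{-C'}\le W_n\le C'\log n$ for all large integers $n$. To our knowledge, even the uniform integrability of $(W_t)$ was not known in this generality in any of the three cases.

For percolation we can go further and recover the exponent of Harris. Let $\Lambda_k(v)$ be the ball of radius $k$ in $G$, let $\Lambda_k=\Lambda_k(o)$, and let $D=\lim|\Lambda_k|^{1/k}$. A finitely generated group has \emph{rapid decay} if, for some polynomial $Q$, we have $\|\phi*\psi\|_2\le Q(k)\|\phi\|_2\|\psi\|_2$ whenever $\phi$ is supported in $\Lambda_k$. Hyperbolic groups and their direct products are examples, see~\cite{Ch}.

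\begin{theorem}\label{thm:Harris}
In case (b) there are $\kappa>1$ and $C$ such that $\p(W_n\ge x)\le C\exp(-x^\kappa)$ for all $n$ and all $x\ge0$.

Suppose moreover that $G$ is a Cayley graph of a group with rapid decay and that $m<D$, and define $\gamma$ by $m^\gamma=D$. Then for every $\varepsilon>0$ there is $A$ such that, for $x\ge A$ and $n\ge A\log x$,
\[
\exp\left\{-x^{\frac{\gamma}{\gamma-1}+\varepsilon}\right\}\le\p(W_n\ge x)\le \exp\left\{-x^{\frac{\gamma}{\gamma-1}-\varepsilon}\right\}.
\]
Both additional assumptions hold for every $p\in(p_c,1)$ on every Cayley graph of a nonelementary hyperbolic group.
\end{theorem}

\begin{remark}\label{rem:more}
The proof of Theorem~\ref{thm:universal} has three further consequences, which we check at the end of Section~\ref{sec:universal}.
\begin{enumerate}
\item For Richardson's model on a vertex- and edge-transitive graph, $\E e^{uW_t}\le 1/(1-u)$ for all $t$ and $0\le u<1$. This is optimal over this class of graphs.
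\item In case (ii), if $G$ has subexponential growth, then $W_t\to1$ in $L^2$ along a set of times of density one.
\item For a Galton-Watson process with offspring at most $d$ and mean $m\in(1,d)$, and with $m^\gamma=d$, we get a bound of the form asked for in~\cite{FJ}: for $x\ge4$,
\[
\p(Z_n\ge xm^n)\le\exp\left\{-\frac{m-1}{md}\Big(\frac x4\Big)^{\gamma/(\gamma-1)}\right\}.
\]
\end{enumerate}
\end{remark}

\begin{remark}
We do not prove that $W_t$ converges in Theorem~\ref{thm:KS}. For percolation, or the contact process with $\delta>0$, on an amenable graph, we obtain only Theorem~\ref{thm:universal}, and there $S(t)$ can be much larger than $\E X_t$.
\end{remark}

\section{Proof of Theorem~\ref{thm:universal}}\label{sec:universal}

We fix $t$ and replace the Galton-Watson martingale by the forecast of $X_t$ made at time $s$. A vertex counted in $X_t$ may be reached through many individuals of a given generation, but at most one of them can be indispensable to it. The influences of these individuals on the forecast therefore add up to at most the forecast itself. This is the only feature of branching that we need.

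For the contact process, let $(\F_s)$ be the natural filtration. For first passage percolation and an integer $k\ge0$, let $K_k=\{v:T(o,v)<k\}$, and let $\F_k$ be generated by $K_k$ and the lengths of the edges touching it. In both cases $\F_0$ is trivial, and we put
\[
M_s=\E[X_t\mid\F_s].
\]

\begin{lemma}\label{lem:main}
In each of the cases (i)--(iv), for every integer $s\in[0,t]$ and every real $u\le 1/(2S(t-s))$,
\begin{equation}\label{eq:laplace}
\E\big[e^{uX_t}\mid\F_s\big]\le\exp\left\{\frac{uM_s}{1-uS(t-s)}\right\}.
\end{equation}
\end{lemma}

Markov's inequality with the largest allowed $u$ gives
\begin{equation}\label{eq:condtail}
\p(X_t\ge y\mid\F_s)\le\exp\left\{-\frac{y-2M_s}{2S(t-s)}\right\},
\end{equation}
and the case $s=0$ is Theorem~\ref{thm:universal}. Expanding \eqref{eq:laplace} at $u=0$, we also get
\begin{equation}\label{eq:var}
\Var(X_t\mid\F_s)\le 2S(t-s)M_s.
\end{equation}

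We use the inequality of Boucheron, Lugosi and Massart for self-bounding functions \cite[Theorem 6.12]{BLM}; see Vondr\'ak~\cite{Vo} for its application to submodular functions. Let $f\ge0$ be a function of finitely many independent variables. Suppose there are functions $f_i$, not depending on the $i$th variable, with $0\le f-f_i\le a$ and $\sum_i(f-f_i)\le f$. Then $\log\E e^{uf}\le a^{-1}(e^{ua}-1)\E f$ for all real $u$. Since $e^z\le1/(1-z)$ for $z<1$, it follows that
\begin{equation}\label{eq:BLM}
\log\E e^{uf}\le\frac{u\E f}{1-ua}\qquad\text{whenever } ua<1.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:main} in cases (i) and (ii)]
In case (i) put $b=+\infty$. The event $\{K_k=K\}$ depends only on the edges touching $K$. Hence, given $\F_k$, the lengths of the edges not touching $K_k$ keep their original joint law. As lengths are at least $1$, a geodesic from $o$ to a vertex of $K_{k+1}$ has all its other vertices in $K_k$. So $K_{k+1}$ and the values of $T(o,\cdot)$ on it are $\F_k$-measurable. In particular $M_k=X_t$ for $k>t-1$.

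Fix $k\le t-1$, condition on $\F_k$, and write $K=K_{k+1}$ and $r=t-k-1$. Let $\partial K$ be the set of edges $e$ with one endpoint $e^-\in K$ and one endpoint $e^+\notin K$. Let $T'$ be the first passage metric of $G\setminus K$, and let $\E'$ denote integration over the lengths in $G\setminus K$. Cutting geodesics at their last visit to $K$ gives
\[
B(o,t)=K\cup\bigcup_{e\in\partial K}U_e(\tau_e),
\]
where $U_e(\ell)=\{v\notin K: T(o,e^-)+\ell+T'(e^+,v)\le t\}$. Call $e\in\partial K$ \emph{new} if $e^-\notin K_k$. The lengths of the other edges of $\partial K$ are known, so
\[
M_{k+1}=f:=|K|+\E'\Big|\bigcup_{e\in\partial K}U_e(\tau_e)\Big|
\]
is a function of the independent lengths of the new edges. For $e$ new, let $f_e$ be its value when $\tau_e$ is replaced by $b$. Let $L_e$ be the set of vertices which this replacement removes from the union, so that $f-f_e=\E'|L_e|$. A vertex of $L_e$ lies in $U_e(\tau_e)$ and in no other $U_{e'}(\tau_{e'})$. The sets $L_e$ are thus disjoint, and $\sum_e(f-f_e)\le f$.

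We claim that
\begin{equation}\label{eq:influence}
f-f_e\le a_k:=g(r)-g(r-b).
\end{equation}
Let $v\in L_e$. Since $T(o,e^-)\ge k$ and $\tau_e\ge1$, we have $T'(e^+,v)\le r$. This proves the claim in case (i), where $a_k=g(r)$.

In case (ii), note that $v\notin U_{e'}(b)$ for every $e'\in\partial K$, including $e$. As $T(o,\cdot)<k+1$ on $K$, we get $T'(w,v)>r-b$ for \emph{every} outer neighbour $w$ of $K$. Now keep the lengths in $G\setminus K$ and give fresh independent lengths to all edges touching $K$. The resulting metric $\widetilde T$ has the unconditional law of $T$. Any path from $e^+$ to $v$ ends with a path in $G\setminus K$ from some outer neighbour of $K$ to $v$. Therefore
\[
r-b<\widetilde T(e^+,v)\le r.
\]
By transitivity the expected number of such $v$ is $g(r)-g(r-b)$, which proves \eqref{eq:influence}.

By \eqref{eq:BLM} we have $\E[e^{uM_{k+1}}\mid\F_k]\le\exp\{uM_k/(1-ua_k)\}$ when $ua_k<1$. The composition of $u\mapsto u/(1-ua)$ and $u\mapsto u/(1-ua')$ is $u\mapsto u/(1-u(a+a'))$. Backward induction on $k$ thus gives \eqref{eq:laplace} with $\sum_{s\le k\le t-1}a_k$ in place of $S(t-s)$. This sum is at most $S(t-s)$: this is clear in case (i), and in case (ii) it telescopes to $\sum_{i=1}^bg(t-s-i)\le b\,g(t-s)$. The lemma follows because $u/(1-ua)$ is nondecreasing in $a$.
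\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:main} in cases (iii) and (iv)]
For finite $A$ put $h_r(A)=\E|\xi^A_r|$, so that $M_s=h_{t-s}(\xi^{\{o\}}_s)$. The graphical representation~\cite{Li} gives $\xi^A_r=\bigcup_{v\in A}\xi^{\{v\}}_r$. Hence $h_r(A\cup\{v\})-h_r(A)$ lies in $[0,g(r)]$ and is nonincreasing in $A$. Moreover,
\[
R:=\sum_{v\in A}\big(h_r(A)-h_r(A\setminus\{v\})\big)\le h_r(A),
\]
since $R$ is the expected number of vertices reached from exactly one point of $A$.

Below, sums run over the transitions $A\to A'$ of the process, $q$ is the rate of the transition, and $\Delta=h_r(A')-h_r(A)$. The population is dominated by a Yule process, so both Kolmogorov equations apply:
\[
\sum q\Delta=\partial_rh_r(A)=\E\big[|\partial\xi^A_r|-\delta|\xi^A_r|\big]\le(d-\delta)h_r(A).
\]
Recoveries contribute $-\delta R$ to the left side, and infections contribute nonnegative terms. Thus
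\begin{equation}\label{eq:total}
\sum q|\Delta|=\sum q\Delta+2\delta R\le(d+\delta)h_r(A).
\end{equation}
In both cases $S$ is nondecreasing and continuously differentiable, and we claim that
\begin{equation}\label{eq:jumps}
|\Delta|\le S(r),\qquad\sum q\Delta^2\le S'(r)h_r(A).
\end{equation}
In case (iii) this follows from \eqref{eq:total} and $|\Delta|\le g(r)\le1+d\int_0^rg$. In case (iv), the first inequality holds as $\Delta\le g(r)$. For the second, suppose that $v\in A$ infects $w$. Then
\begin{equation}\label{eq:richardson}
\Delta\le h_r(\{v,w\})-h_r(\{v\})\le\sum_{w'\sim v}\big(h_r(\{v,w'\})-h_r(\{v\})\big)=g'(r),
\end{equation}
and we use \eqref{eq:total} again.

Let $\mathcal L$ be the generator and $\Psi(z)=e^z-1-z$. For a continuously differentiable function $\sigma\mapsto u_\sigma$, the function $F(\sigma,A)=\exp\{u_\sigma h_{t-\sigma}(A)\}$ satisfies, with $r=t-\sigma$,
\begin{equation}\label{eq:generator}
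(\partial_\sigma+\mathcal L)F=F\cdot\Big(u'_\sigma h_r(A)+\sum q\,\Psi(u_\sigma\Delta)\Big).
\end{equation}
Take $u_\sigma=u/(1-uS(t-\sigma))$ for $\sigma\in[s,t]$. Then $u'_\sigma=-u_\sigma^2S'(r)$ and $|u_\sigma|S(r)\le1$. Since $\Psi(z)\le z^2$ for $|z|\le1$, \eqref{eq:jumps} shows that \eqref{eq:generator} is nonpositive. So $F(\sigma,\xi^{\{o\}}_\sigma)$ is a nonnegative local supermartingale on $[s,t]$, hence a supermartingale. As $u_t\ge u$, this gives \eqref{eq:laplace}.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:more}]
1. The $d$ terms of the sum in \eqref{eq:richardson} are now equal, so $\sum q\Delta^2\le g'(r)h_r(A)$. Since $\Psi(z)/z^2$ is increasing and $\Delta\le g(r)$, for $u_\sigma\ge0$ the sum in \eqref{eq:generator} is at most $g'(r)h_r(A)\Psi(u_\sigma g(r))/g(r)^2$. The function $\varphi(z)=-z^{-1}\log(1-uz/g(t))$ solves $\varphi'(z)=\Psi(z\varphi(z))/z^2$. So $u_\sigma=\varphi(g(t-\sigma))$ again gives a supermartingale. Its initial value is $1/(1-u)$ and its final value is at least $e^{uW_t}$.

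On the $d$-regular tree, $X_t$ is a birth process with rate $(d-2)X_t+2$. Thus $W_t$ converges to a Gamma variable of mean $1$ and shape $d/(d-2)$, and letting $d\to\infty$ shows optimality.

2. Every $v\in L_e$ has $t-b<T(o,v)\le t$, so $\sum_e(f-f_e)\le\E[X_t-X_{t-b}\mid\F_{k+1}]$. The Efron-Stein inequality gives $\E(M_{k+1}-M_k)^2\le a_k(g(t)-g(t-b))$. Summing over $k$, we get $\Var W_t\le b\log(g(t)/g(t-b))$ for $t\ge b$. Hence $\int_b^n\Var W_t\,dt\le b^2\log|\Lambda_n|=o(n)$.

3. Given the first $k$ generations, $M_{k+1}=m^{n-k-1}Z_{k+1}$ is a sum of independent variables with values in $[0,dm^{n-k-1}]$. So \eqref{eq:BLM} yields \eqref{eq:condtail} for $Z_n$, with $S(r)=dm^r/(m-1)$. Let $k$ be the largest integer with $(d/m)^k\le x/4$. If $n\le k$ the event is empty. Otherwise $M_k\le xm^n/4$, and the probability is at most $\exp\{-(m-1)m^kx/(4d)\}$. Finally, $m^{k+1}\ge(x/4)^{1/(\gamma-1)}$.
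\end{proof}

\section{Proof of Theorem~\ref{thm:KS}}\label{sec:KS}

From now on $c$ and $C$ are positive constants which depend on the model and may change from line to line. In case (a) we may assume that $b$ is an integer. In case (b) it suffices to consider integer times.

For the right tail we need $S\le Cg$. This holds by definition in case (a), and the first lemma below gives it in the other cases. For the left tail, the idea is that $W_t$ can be small only if the process misses many opportunities to grow. In cases (a) and (c), a surviving process has a fresh opportunity at every scale. In case (b), the explored region may block the way, so we look for many opportunities on its boundary.

\begin{lemma}\label{lem:growth}
In cases (b) and (c), $g(t-s)\le Ce^{-cs}g(t)$ for $0\le s\le t$. In case (b) we also have $\p(X_k\le e^{ck},\ \Omega_\infty)\le Ce^{-ck}$ for all $k$.
\end{lemma}

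\begin{lemma}\label{lem:left}
In cases (a) and (c), $\p(W_t\le1/x,\ \Omega_\infty)\le Cx^{-c}$ for all $t\ge0$ and $x\ge1$. In case (a) the constants depend only on $d$ and $b$.
\end{lemma}

In case (b), given a finite nonempty $K\subset V$ and an integer $r\ge0$, we call an outer neighbour $w$ of $K$ an \emph{exit} if the intrinsic ball of radius $r$ around $w$, for percolation on $G\setminus K$, has at least $g(r)/(8d|K|)$ vertices.

\begin{lemma}\label{lem:exits}
In case (b) there is $\beta>0$ such that, for all $K$ and $r$, there are at least $|K|^\beta$ exits with probability at least $1-C|K|^{-\beta}$.
\end{lemma}

Lemma~\ref{lem:growth} and Theorem~\ref{thm:universal} give the right tail bound in all cases. In view of Lemma~\ref{lem:left}, only the left tail in case (b) remains. We obtain it by sprinkling, in the spirit of~\cite{GM}.

Given $\eta\in(0,1)$ and an integer $k$, mark each open edge independently with probability $\eta$. Let $K$ be the ball of radius $k$ around $o$ formed by the unmarked open edges, which we call the \emph{thinned ball}. It has two properties.
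\begin{itemize}
\item[(T1)] Given the percolation, each vertex of $B(o,k)$ is in $K$ with probability at least $(1-\eta)^k$.
\item[(T2)] Condition on $K$ and on which of the edges touching $K$ are open and unmarked. Then the edges are still independent. Those not touching $K$ are open with probability $p$, and the others with probability at least $p\eta$.
\end{itemize}

Let $x$ be large and let $k$ be the largest integer with $8d(d+1)^{2k+1}<x$. Note that $g(j+1)\le(d+1)g(j)$ for all $j$. If $n\le k$, then $W_n\ge1/g(n)>1/x$. Otherwise put $r=n-k-1$. If some exit of the thinned ball $K$ is joined to $K$ by an open edge, then
\[
X_n\ge\frac{g(r)}{8d|K|}\ge\frac{g(n)}{8d(d+1)^{2k+1}}>\frac{g(n)}x.
\]
Put $N=e^{ck}/2$, with $c$ from Lemma~\ref{lem:growth}, and take $\eta=N^{-\beta/2}$. By (T1) and Markov's inequality, $\p(|K|<X_k/2)\le2k\eta$. The exits depend only on $K$ and the edges not touching it. So (T2) and Lemmas~\ref{lem:growth} and~\ref{lem:exits} give
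\[
\p(W_n\le1/x,\ \Omega_\infty)\le Ce^{-ck}+2k\eta+CN^{-\beta}+\exp\{-p\eta N^\beta\}.
\]
The right side is exponentially small in $k$, and $k\ge c\log x$. This proves Theorem~\ref{thm:KS}.

\begin{proof}[Proof of Lemma~\ref{lem:growth}]
Consider case (b), and let $\mathcal C$ be the cluster of $o$. Hermon and Hutchcroft \cite[Theorem 1.1]{HH} proved that $\p(N\le|\mathcal C|<\infty)\le Ce^{-cN}$ for every $p>p_c$ on every nonamenable transitive graph. We use this as in Pete's appendix to~\cite{CP}.

The event $\{X_n=N,\ X_{n+1}\le(1+\alpha)N\}$ is in $\F_{n+1}$. On it, at most $d\alpha N$ unrevealed edges touch $B(o,n+1)$. If they are all closed, then $N\le|\mathcal C|<\infty$. So, for a small enough $\alpha>0$,
\begin{equation}\label{eq:expansion}
\p\big(X_n=N,\ X_{n+1}\le(1+\alpha)N\big)\le C(1-p)^{-d\alpha N}e^{-cN}\le Ce^{-cN/2}.
\end{equation}
Multiplying by $N$ and summing, we find $g(n+1)-g(n)\ge\alpha g(n)-C$. Since $g$ increases to infinity, $g(n+1)\ge(1+\alpha/2)g(n)$ for large $n$, which gives the first claim.

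On $\Omega_\infty$ we have $X_n\ge n$ for all $n$. Sum \eqref{eq:expansion} over $N\ge n\ge k/2$. Outside an event of probability $Ce^{-ck}$, survival then implies $X_k\ge(1+\alpha)^{\lfloor k/2\rfloor}$. This is the second claim.

In case (c) the claim is a uniform version of Swart's theorem \cite[Theorem 1.2(f)]{Sw}. By self-duality of the contact process~\cite{Li} and then by the mass transport principle,
\[
h_t(\Lambda_R)=\sum_v\p\big(\xi^{\{v\}}_t\cap\Lambda_R\ne\emptyset\big)=\sum_v\p\big(\xi^{\{o\}}_t\cap\Lambda_R(v)\ne\emptyset\big).
\]
The last sum is the expected size of the $R$-neighbourhood of $\xi^{\{o\}}_t$, which is at least $(1+\iota)^Rg(t)$ by nonamenability. Put $\theta=\p(\Omega_\infty)$ and fix $R$ with $\theta(1+\iota)^R\ge4$.

Among $N$ infected vertices we can choose at least $N/|\Lambda_{2R}|$ whose $R$-balls are disjoint. Each of them has a fixed positive probability of having its whole $R$-ball infected one time unit later through infections inside that ball, and these events are independent. Hence there is $s_0$ such that $\xi^{\{o\}}_{s_0}$ contains a ball of radius $R$ with probability at least $\theta/2$. For all $t\ge0$ we get
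\[
g(t+s_0)=\E h_t\big(\xi^{\{o\}}_{s_0}\big)\ge\frac\theta2(1+\iota)^Rg(t)\ge2g(t).
\]
Together with $g(t+s)\ge e^{-\delta s}g(t)$, this proves the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:left}]
There is a constant $H\ge e^d$ such that $S\le Hg$ and
\begin{equation}\label{eq:alive}
M_s\ge g(t-s)/H\quad\text{on }\Omega_\infty,\text{ for all integers }s\in[0,t].
\end{equation}
For the contact process, \eqref{eq:alive} holds because some vertex is infected at time $s$. For bounded lengths and $s\ge1$, resample the edges touching $K_s$ to get a metric $\widetilde T$ independent of $\F_s$. Cutting a $\widetilde T$-geodesic at its last visit to $K_s$ shows that $T(o,v)\le s+b+\widetilde T(o,v)$. Thus $M_s\ge\max\{1,g(t-s-b)\}\ge(d+1)^{-b}g(t-s)$. In case (a), $H$ depends only on $d$ and $b$. Since $H\ge e^d$, we also have $g\le H$ on $[0,1]$ and $g(r+1)\le Hg(r)$ for $r\ge0$.

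We may assume $x\ge H$. We may also assume $g(t)\ge x$, because $X_t\ge1$ on $\Omega_\infty$. Let $J$ be the largest integer with $4^JH\le x$. For $0\le j\le J$, let $s_j$ be the least integer in $[0,t]$ with $g(t-s_j)\le4^{-j}g(t)$. It exists, as $\lfloor t\rfloor$ qualifies, and it is nondecreasing in $j$. By minimality, $g(t-s_j)\ge4^{-j}g(t)/H$. Put
\[
z_j=H4^{-j}g(t),\qquad Y_j=M_{s_j}/z_j.
\]
Then $S(t-s_j)\le z_j$, and $Y_j\ge H^{-3}$ on $\Omega_\infty$. Jensen's inequality and \eqref{eq:laplace} with $u=-1/z_j$ give
\[
\E\big[e^{-Y_{j+1}/4}\mid\F_{s_j}\big]\le\E\big[e^{-X_t/z_j}\mid\F_{s_j}\big]\le e^{-Y_j/2}
\]
for $j<J$, and the second inequality also holds for $j=J$. Let $\Omega_j$ be the event that $Y_i\ge H^{-3}$ for all $i<j$. By induction, $\E[e^{-Y_j/4};\Omega_j]\le e^{-j/(4H^3)}$. Since $z_J\ge g(t)/x$,
\[
\p(W_t\le1/x,\ \Omega_\infty)\le e\,\E\big[e^{-X_t/z_J};\Omega_J\big]\le e^{1-J/(4H^3)}\le Cx^{-c}.\qedhere
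\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:exits}]
The balls centred in $K$ have average volume close to $g(r)$. We use the right tail bound, which is already proved, to show that a few exits cannot carry this much volume.

We may assume that $N=|K|$ is large. If $g(r)\le8dN$, then all outer neighbours of $K$ are exits, and there are at least $\iota N$ of them. So suppose $8dN<g(r)\le(d+1)^r$, and put $j=\lfloor\log N/(4\log(d+1))\rfloor\le r$. Then $|\Lambda_{2j}|\le\sqrt N$. By Lemma~\ref{lem:growth}, $g(r-j)\le CN^{-\zeta}g(r)$ for some constant $\zeta\in(0,1/2]$. Let
\[
Y=\frac1{Ng(r)}\sum_{v\in K}|B(v,r)|,
\]
so that $\E Y=1$. Let $M^v_j$ be the forecast of $|B(v,r)|$ at step $j$ of the exploration started from $v$. By \eqref{eq:var},
\[
\E\big(|B(v,r)|-M^v_j\big)^2\le CN^{-\zeta}g(r)^2,\qquad\Var M^v_j\le Cg(r)^2.
\]
The variable $M^v_j$ depends only on the edges within $\Lambda_j(v)$, so it is independent of $M^w_j$ for $w\notin\Lambda_{2j}(v)$. Hence $\Var Y\le CN^{-\zeta}+C|\Lambda_{2j}|/N\le CN^{-\zeta}$.

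By Chebyshev's inequality, the right tail bound and a union bound, the following hold with probability at least $1-CN^{-\zeta}$:
\begin{itemize}
\item $Y\ge1/2$;
\item $|B(w,s)|\le N^{\zeta/2}g(s)$ for $s\in\{r-j,r\}$ and every $w$ in $K$ or adjacent to $K$.
\end{itemize}
Assume both, and let $\nu$ be the number of exits. At most $\nu\sqrt N$ vertices of $K$ are within distance $j$ in $G$ of an exit. They contribute at most $\nu N^{(\zeta-1)/2}\le\nu N^{-\zeta/2}$ to $Y$.

Let $v$ be any other vertex of $K$. Sort the points of $B(v,r)\setminus K$ by the vertex $w$ at which a geodesic from $v$ leaves $K$ for the last time. The at most $dN$ vertices $w$ which are not exits account for at most $g(r)/8$ points. If $w$ is an exit, it is farther than $j$ from $v$, so the corresponding points lie in $B(w,r-j)$. Thus
\[
|B(v,r)|\le N+\frac{g(r)}8+\nu N^{\zeta/2}g(r-j)\le\Big(\frac14+C\nu N^{-\zeta/2}\Big)g(r).
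\]
Altogether $1/2\le Y\le1/4+C\nu N^{-\zeta/2}$. So $\nu\ge cN^{\zeta/2}$, and we can take $\beta=\zeta/4$.
\end{proof}

\section{Proof of Theorem~\ref{thm:Harris}}

For Galton-Watson processes, the cheapest way to be large is to have maximal offspring in the first generations; see the discussion in~\cite{FJ}. We follow the same idea. The first $k$ steps can contribute no more than a fully open ball $\Lambda_k$ does, and Lemma~\ref{lem:main} controls the remaining steps.

Take $t=n$ and $k\le n$. Each vertex at intrinsic distance $k$ from $o$ contributes at most $g(n-k)$ to $M_k$. Therefore
\[
M_k\le X_k\,g(n-k)\le|\Lambda_k|\,g(n-k).
\]
Taking expectations gives $g(n)\le g(k)g(n-k)$. So $m$ exists and $g(k)\ge m^k$, while $m>1$ by Lemma~\ref{lem:growth}. Since $S\le Cg$, inequality \eqref{eq:condtail} shows that
\begin{equation}\label{eq:upper}
\p(W_n\ge x)\le\exp\left\{-cx\frac{g(n)}{g(n-k)}\right\}\quad\text{if}\quad x\ge4|\Lambda_k|\frac{g(n-k)}{g(n)}.
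\end{equation}

For $x\ge4$, let $k$ be the largest integer with $4(d+1)^k\le x$. If $n\le k$, then $W_n<x$. Otherwise \eqref{eq:upper} and Lemma~\ref{lem:growth} give $\p(W_n\ge x)\le\exp(-cx^{1+c})$. This proves the first assertion.

The other assertions follow from the next two lemmas, where $o$ is the identity of the group and $h_n(K)=\E|\bigcup_{v\in K}B(v,n)|$.

\begin{lemma}\label{lem:RD}
Assume rapid decay. For all $n\ge0$, $k\ge1$ and $K\subset\Lambda_k$,
\[
h_n(K)\ge\frac{|K|\,g(n)}{Q(k)^2}\qquad\text{and}\qquad g(n+k)\ge\frac{p\,g(k)\,g(n)}{e(k+1)Q(k)^2}.
\]
\end{lemma}

\begin{lemma}\label{lem:hyp}
On a Cayley graph of a nonelementary hyperbolic group, $m<D$ for every $p<1$.
\end{lemma}

Assume rapid decay and $m<D$. By Lemma~\ref{lem:RD} and submultiplicativity, $g(n)/g(n-k)=m^{k+o(k)}$, uniformly in $n\ge k$. Put $\ell=\log x/\log(D/m)$, so that $m^\ell=x^{1/(\gamma-1)}$ and $D^\ell=x^{\gamma/(\gamma-1)}$. Fix a small $\varepsilon'>0$, and let $x$ be large and $n\ge2\ell$.

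For the upper bound take $k=\lfloor(1-\varepsilon')\ell\rfloor$. Then $|\Lambda_k|g(n-k)/g(n)=x^{1-\varepsilon'+o(1)}$, so \eqref{eq:upper} applies and gives
\[
\p(W_n\ge x)\le\exp\left\{-x^{1+\frac{1-\varepsilon'}{\gamma-1}+o(1)}\right\}.
\]

For the lower bound take $k=\lceil(1+\varepsilon')\ell\rceil$. The event that all edges touching $\Lambda_{k-1}$ are open is an atom of $\F_k$, of probability at least $p^{d|\Lambda_k|}$. On it, $B(o,n)$ contains $\bigcup_{v\in\Lambda_k}B(v,n-k)$. Opening edges only enlarges this union, so on this event
\[
M_k\ge h_{n-k}(\Lambda_k)\ge\frac{|\Lambda_k|\,g(n-k)}{Q(k)^2}=x^{1+\varepsilon'+o(1)}g(n)\ge2x\,g(n).
\]
By \eqref{eq:var} and Chebyshev's inequality, the conditional probability that $X_n<M_k/2$ is then at most $8S(n-k)/M_k\le CQ(k)^2/|\Lambda_k|\le1/2$. Hence
\[
\p(W_n\ge x)\ge\frac12p^{d|\Lambda_k|}=\exp\left\{-x^{(1+\varepsilon')\frac\gamma{\gamma-1}+o(1)}\right\}.
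\]
Choosing $\varepsilon'$ small in terms of $\varepsilon$ proves the two-sided estimate. The last assertion of the theorem follows from Lemma~\ref{lem:hyp}, as hyperbolic groups have rapid decay.

\begin{proof}[Proof of Lemma~\ref{lem:RD}]
We use a known consequence of rapid decay, see Sapir~\cite{Sa}. For any finite set $L$, the convolution $\mathbf 1_K*\mathbf 1_L$ has total mass $|K||L|$ and is supported on $KL$. By Cauchy-Schwarz, $(|K||L|)^2\le|KL|\,Q(k)^2|K||L|$, that is, $|KL|\ge|K||L|/Q(k)^2$. Since $B(w,n)$ has the law of $wB(o,n)$,
\[
h_n(K)=\sum_w\p\big(wB(o,n)\cap K\ne\emptyset\big)=\E\big|K\,B(o,n)^{-1}\big|\ge\frac{|K|\,g(n)}{Q(k)^2}.
\]

Now let $K$ be the thinned ball of Section~\ref{sec:KS}, with radius $k$ and $\eta=1/(k+1)$. By (T1), $\E|K|\ge g(k)/e$. Let $U$ be the set of vertices joined to an outer neighbour of $K$ by an open path of length at most $n-1$ in $G\setminus K$. Cutting paths at their last visit to $K$ shows that $h_n(K)\le|K|+\E[|U|\mid K]$. By (T2), given $K$ and the edges of $G\setminus K$, each vertex of $U$ belongs to $B(o,n+k)$ with probability at least $p\eta$. Therefore
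\[
g(n+k)\ge p\eta\E h_n(K)\ge\frac{p\eta\,g(n)\E|K|}{Q(k)^2},
\]
which gives the second inequality.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hyp}]
Coornaert~\cite{Co} proved that $|\Lambda_n|\le CD^n$ in such a group. Fix $j$ with $|\Lambda_{n-j}|\le D^n/2$ for all $n\ge j$, and let $v\in\Lambda_n\setminus\Lambda_{n-j}$.

A path of length at most $n$ from $o$ to $v$ is a $(1,j)$-quasi-geodesic. By the Morse lemma, it passes within a fixed distance $R$ of every point of a given geodesic from $o$ to $v$. So if $v\in B(o,n)$, every $R$-ball centred on this geodesic touches an open edge. Taking centres $2R+2$ apart makes these events independent, and each has probability bounded away from $1$. Thus $\p(v\in B(o,n))\le Ce^{-cn}$. For large $n$ we obtain
\[
m^n\le g(n)\le D^n/2+CD^ne^{-cn}<D^n.\qedhere
\]
\end{proof}

\end{document}
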